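\documentclass[prl,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\sech}{\mathrm{sech}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Stationary pattern retrieval in a hot, weakly driven spin-boson model with spare modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Simulations of an effective rate equation suggest that spins coupled to lossy bosonic modes can settle into a state resembling the retrieval phase of a Hopfield network. Here we prove that such a phase exists in the stationary state of a full Lindblad equation. We consider $N$ spins and $P$ random patterns, with $P/N$ below a small constant. The modes are strongly coupled and hot, their gain being close to their loss. The transverse drive is weak but independent of $N$. We also include spare modes that store no pattern, with a fixed relative weight that may be arbitrarily small. These parameters define an effective inverse temperature $\beta$. For $\beta<3/2$, and for every $\beta$ if $P\le2$, the overlaps in every stationary state concentrate exponentially near the minimizers of the Hopfield free energy, with an accuracy that can be prescribed before the parameters are chosen. The state is thus paramagnetic for $\beta\le1$ and retrieves a single pattern for $\beta>1$. The proof rests on matching upper and lower large-deviation bounds for the exact quantum evolution. The lower bounds, which rule out the cancellation of rare events by interference, follow from subharmonicity in a complex counting field.
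\end{abstract}

\maketitle

\emph{Introduction---}
Atoms in a multi-mode cavity, and ions that share vibrational modes, interact by exchanging bosons. The resulting spin-spin coupling has the Hebbian form of the Hopfield neural network (HNN) \cite{Hopfield,AGS1,AGS2}, and in thermal equilibrium it gives rise to a retrieval phase \cite{Gopalakrishnan,Rotondo}. Real modes are lossy, however, and the stationary state of the corresponding Lindblad equation is not a Gibbs state. Fiorelli, Marcuzzi, Rotondo, Carollo and Lesanovsky asked whether retrieval survives in this state \cite{Fiorelli}. They simulated a second-order rate equation for $50$ spins and two patterns, and observed a crossover as the loss rate was varied. They left open what happens at large size and beyond perturbation theory.

Carollo and Lesanovsky later proved that mean-field equations are exact when $N\to\infty$ at fixed time and fixed number of modes, and found retrieval among their fixed points \cite{Carollo}. The stationary state involves the opposite order of limits, in which fluctuations can change the phase diagram \cite{Bezvershenko}. Recall from a cue has been studied for confocal cavities, in theory \cite{Marsh} and in experiment \cite{MarshExp}. Golden-rule dynamics has been justified for a single two-level system \cite{TwoState}, and Markovian approximations for chains with local baths under a decay hypothesis \cite{Ikeuchi}. We are not aware of a proof of retrieval in the stationary state itself. The difficulty is that this state is selected by rare events. At extensive load, replica theory predicts a metastable spin-glass state alongside the retrieval states \cite{AGS2}. One must show that the system leaves such traps, and this requires \emph{lower} bounds on exponentially small probabilities that are sums of interfering amplitudes.

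In this work we obtain such bounds and use them to locate the stationary state. We use the Lindblad equation of Ref.~\cite{Fiorelli} at small load, with hot and strongly coupled modes and a weak drive that does not depend on $N$. The couplings differ from those simulated there in one respect: some modes are spare and store no pattern. The stationary overlaps then reproduce the HNN transition at an effective inverse temperature $\beta=1$. We prove this for $\beta<3/2$ with extensively many patterns, and for all $\beta$ with one or two patterns. Full proofs are given in the Supplemental Material.

\emph{The Hopfield model: the equilibrium benchmark---}
Let $\Xi=(\xi_{i\mu})$ be an $N\times P$ matrix of independent fair signs, whose columns are the patterns. A configuration $\sigma\in\{\pm1\}^N$ has overlaps $m(\sigma)=\Xi^T\sigma/N\in\mathbb R^P$ and local fields $h(\sigma)=\Xi\,m(\sigma)$. At small load, the HNN at inverse temperature $\beta$ is described by the free energy
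\begin{equation}\label{eq:F}
F(m)=\frac\beta2|m|^2-\E\log\cosh(\beta\,\xi\cdot m),
\end{equation}
where $\xi$ is a vector of fair signs and $|\cdot|$ is the Euclidean norm. The minimizers of $F$ form the set
\begin{equation}
\mathcal P_\beta=\{\pm m_*e_\mu:\ \mu=1,\dots,P\},
\end{equation}
where the $e_\mu$ are the coordinate vectors and $m_*$ is the largest solution of $m_*=\tanh\beta m_*$. Thus $m_*=0$ for $\beta\le1$ and $m_*>0$ for $\beta>1$. At small load the Gibbs measure concentrates near $\mathcal P_\beta$ \cite{AGS1,BGP}. Our aim is to prove the same statement out of equilibrium.

\emph{Non-equilibrium spin-boson model---}
The spins interact with $M$ modes of unit frequency through
\begin{equation}\label{eq:H}
\hat H=\sum_{\mu=1}^M\hat a_\mu^\dagger\hat a_\mu+\sum_{\mu=1}^M\sum_{i=1}^Ng_{i\mu}\hat\sigma_i^z(\hat a_\mu+\hat a_\mu^\dagger)+\Omega\sum_{i=1}^N\hat\sigma_i^x .
\end{equation}
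The Lindblad generator $\mathcal L$ has jump operators $\sqrt\gamma\,\hat a_\mu$ and $\sqrt\kappa\,\hat a_\mu^\dagger$, with $\gamma>\kappa>0$. We write $\Phi_t=e^{t\mathcal L}$ and
\begin{equation}
\eta=\gamma-\kappa,\qquad \nu=\frac{\gamma+\kappa}{\gamma-\kappa}.
\end{equation}
Here $\eta$ is the net loss rate, and $(\nu-1)/2$ is the mean occupation of an uncoupled mode. A stationary state is a density matrix fixed by every $\Phi_t$. At least one exists, and we do not assume that it is unique.

\emph{Couplings and effective temperature---}
The first $P$ modes store the patterns, with $g_{i\mu}=g\,\xi_{i\mu}/\sqrt N$. The other modes are spare. In the simplest example each spin has one spare mode of its own, with coupling $g\sqrt\ell$, where $\ell>0$ is arbitrary but fixed. The matrix $K_{ij}=g^{-2}\sum_\mu g_{i\mu}g_{j\mu}$ then equals $\Xi\Xi^T/N+\ell$. An on-site term of this kind occurs in confocal cavities \cite{Marsh}. More generally, we call the couplings \emph{$(\alpha,A)$-regular} if
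\begin{equation}\label{eq:reg}
\begin{gathered}
1\le P\le\alpha N,\qquad M\le AN,\qquad\|\Xi\|\le2\sqrt N,\qquad\|K-\Xi\Xi^T/N-\ell\|\le\alpha,\\
\|K_B^{\rm off}\|\le A(|B|/N)^{1/3}\quad\text{for every set $B$ of spins.}
\end{gathered}
\end{equation}
The norms are operator norms, and $K_B^{\rm off}$ is the restriction of $K$ to $B$ with its diagonal removed. For small $\alpha$ and a suitable $A$, the example above is regular with probability tending to one.

The effective inverse temperature is
\begin{equation}\label{eq:beta}
\beta=\frac{64\,g^2}{\nu\,(\eta^2+4)^2}.
\end{equation}
Throughout we fix $\eta$, $\ell$ and $\beta$ and take $\nu$ large, so that $g^2\propto\nu$. We set $J=16g^2/(\eta^2+4)$ and measure slow time in units of $J/\Omega^2$. As $\nu\to\infty$ and $\alpha\to0$, the second-order flip rates of Ref.~\cite{Fiorelli} approach $w(\sigma_ih_i)$, where
\begin{equation}\label{eq:w}
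w(y)=\sqrt{2\pi\beta/\ell}\;e^{-\beta(y+\ell)^2/2\ell},\qquad \frac{w(y)}{w(-y)}=e^{-2\beta y}.
\end{equation}
These are Marcus rates \cite{Marcus}. Effectively thermal regimes of the single-mode rate equation were discussed in Ref.~\cite{FiorelliPRR}. At fixed $\nu$ and $\Omega$, neither the rate equation nor detailed balance is exact, and the corrections act on every spin for an unlimited time.

\emph{Non-equilibrium dynamics---}
The large deviations of the classical chain with rates \eqref{eq:w} are generated by
\begin{equation}
\mathcal H_\theta(\sigma)=\sum_{i=1}^Nw\big(\sigma_ih_i(\sigma)\big)\big(e^{-2\theta_i\sigma_i}-1\big),
\end{equation}
where $\theta=(\theta_1,\dots,\theta_N)$ is a counting field. Our first result is that the same function governs the exact quantum evolution, from above and from below.

\begin{theorem}\label{thm:dyn}
Let $\Theta,\epsilon>0$. Take $\alpha$ small enough and $\nu$ large enough. Then take $\Omega>0$ small enough, depending also on $\nu$ and $A$. There is a slow-time step $\Delta\in(0,\epsilon]$ such that, for all large $N$, all $(\alpha,A)$-regular couplings and every stationary state $\rho$, there exists a stationary sequence of random configurations $\sigma^0,\sigma^1,\dots$ with the following properties.

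(i) A measurement of all the $\hat\sigma_i^z$ in the state $\rho$ can be coupled to $\sigma^0$ so that the two differ on more than $\epsilon N$ sites with probability at most $e^{-N}$.

(ii) For every $n$, outside a set of histories $(\sigma^0,\dots,\sigma^n)$ of probability at most $e^{-N}$,
\begin{equation}\label{eq:laplace}
\Big|\log\E\big[e^{\theta\cdot(\sigma^{n+1}-\sigma^n)}\,\big|\,\sigma^0,\dots,\sigma^n\big]-\Delta\,\mathcal H_\theta(\sigma^n)\Big|\le\epsilon\Delta N
\qquad\text{for all }\theta\in[-\Theta,\Theta]^N.
\end{equation}
\end{theorem}

The $\sigma^n$ are read out from the environment at intervals $\Delta J/\Omega^2$, without changing the evolution. To prove Eq.~\eqref{eq:laplace}, we sum the expansion in $\Omega$ to all orders and obtain an upper bound that stays sharp for \emph{complex} $\theta$. The logarithm of the modulus of the generating function is subharmonic, the bound is harmonic, and conservation of probability makes them agree at $\theta=0$. They must therefore nearly agree at most complex $\theta$. The Cauchy--Schwarz inequality then carries the lower bound to every real $\theta$.

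\emph{Stationary properties---}
Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $\eta,\ell,\beta>0$ and an accuracy $\zeta>0$. Assume that $\beta<3/2$ or that $P\le2$. There exist $\alpha,\nu_0,c>0$ such that for every $\nu\ge\nu_0$ and every $A$ there is an $\Omega_0>0$ with the following property. Let $0<\Omega\le\Omega_0$, and let $g$ be given by Eq.~\eqref{eq:beta}. Then, with probability tending to one over the patterns as $N\to\infty$, every stationary state of every model with $(\alpha,A)$-regular couplings satisfies
\begin{equation}\label{eq:main}
\Prob\big[\dist\big(m(\sigma),\mathcal P_\beta\big)>\zeta\big]\le e^{-cN},
\end{equation}
where $\sigma$ is the outcome of measuring all the $\hat\sigma_i^z$.
\end{theorem}

Here the limit of long times is taken before the limit of large $N$, and no cue is supplied. Under the hypotheses of the theorem, the order parameter $\mathcal M=\langle\max_\mu|m_\mu|\rangle$ of Ref.~\cite{Fiorelli} obeys
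\begin{equation}
\limsup_{N\to\infty}|\mathcal M-m_*|\le\zeta .
\end{equation}
In the limit described by the theorem, $\mathcal M$ therefore vanishes for $\beta\le1$ and grows as $\sqrt{3(\beta-1)}$ just above $\beta=1$. In terms of the loss rate, the transition lies at
\begin{equation}\label{eq:etac}
\eta_c^2=\frac{8g}{\sqrt\nu}-4 .
\end{equation}
In the ordered phase exactly one overlap is macroscopic. The remaining overlaps, which may be extensive in number, have total Euclidean norm at most $\zeta$. Mixtures of patterns and spin-glass states have exponentially small weight.

The proof compares two probabilities, in the manner of Freidlin and Wentzell \cite{FW} and of Ellison \cite{Ellison}. The system leaves a neighborhood of $\mathcal P_\beta$ with probability at most $e^{-c_1N}$. For $\beta<3/2$ we show that every other critical point of $F$ has points of lower free energy arbitrarily close to it, whatever the number of patterns. By the lower bound in Eq.~\eqref{eq:laplace}, the system can then enter the neighborhood from anywhere with probability at least $e^{-\delta N}$, with $\delta$ much smaller than $c_1$. In a stationary state the two fluxes are equal, and Eq.~\eqref{eq:main} follows.

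\emph{Influence of pattern noise and of the spare modes---}
The conditions \eqref{eq:reg} tolerate imperfections. They hold with probability tending to one for the bimodal couplings of Ref.~\cite{Fiorelli}, in which Gaussian noise is added to each $\xi_{i\mu}$, provided its width is below a constant. The spare modes need not be local. A sufficiently large multiple of $N$ of them, coupled to all spins with independent random signs and magnitude $g\sqrt{\ell/(M-P)}$, also gives regular couplings.

The spare modes cannot simply be dropped from Theorem~\ref{thm:main}. If $\ell=0$, $P$ is fixed and the patterns are noiseless, all but at most $2^P$ spins can be paired with a spin that has the same couplings. A pair in the singlet state decouples from the Hamiltonian \eqref{eq:H}. There are then stationary states with vanishing overlaps at every $\beta$.

The simulations of Ref.~\cite{Fiorelli} have no spare modes and are not covered by the theorem. They correspond to $\nu=19$ and $g^2=50$, for which Eq.~\eqref{eq:etac} gives $\eta_c\approx3.0$. This lies between the values $\eta=1$ and $\eta=5$ at which retrieval and paramagnetic behavior were observed.

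\emph{Conclusions---}
For hot, strongly coupled modes that include spare ones, and at weak drive and small load, we have shown that the exact stationary state of an open spin-boson system has the paramagnetic and retrieval phases of the HNN. Several questions remain. We have not determined the weights of the individual patterns, or realistic values of $\alpha$, $\nu_0$ and $\Omega_0$. The cases of strong drive, and of $\ell=0$ at extensive load, are open. So is the range $\beta\ge3/2$ with three or more patterns. Mixtures become locally stable at $1/\beta\approx0.46$ \cite{AGS1}, and below that temperature one would have to compare the heights of finite barriers.

\newpage
\begin{center}
\textbf{\large Supplemental Material}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

We write $k=\eta/2$, and $d(\sigma,\sigma')$ for the Hamming distance. Since $4\nu g^2=J^2/\beta$, the quantities $J$, $\nu$ and $g^2$ are proportional to one another. We assume $\alpha\le\min(\ell/2,1)$, so that $\ell/2\le K\le\ell+5$.

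In the first four sections, constants $C,c$ depend only on $\eta,\ell,\beta,\Theta$. Constants $C_J$ may also depend on $J$, $A$ and the accuracy $\epsilon$. The symbol $o(1)$ refers to $\Omega\to0$ at fixed $J$, uniformly in $N$. Because $w$ is bounded and Lipschitz and $\|\Xi\|\le2\sqrt N$,
\begin{equation}\label{s:lip}
|\mathcal H_\theta(\sigma)-\mathcal H_{\theta'}(\sigma')|\le C\sqrt{N\,d(\sigma,\sigma')}+CN\|\theta-\theta'\|_\infty
\end{equation}
for complex $\theta,\theta'$ with entries bounded by $\Theta$.

\section{Boson number and path integral}

\emph{Boson number.} Choose $p>0$ with $\kappa e^p<\gamma$. Let $\hat X=e^{p\hat n}$, where $\hat n=\sum_\mu\hat a_\mu^\dagger\hat a_\mu$, and let $\hat S_\mu=\sum_ig_{i\mu}\hat\sigma_i^z$. Since $\sum_\mu\hat S_\mu^2\le C_JN$,
\[
\hat X^{-1/2}\mathcal L^*(\hat X)\hat X^{-1/2}=(e^p-1)\big[(\kappa-\gamma e^{-p})\hat n+\kappa M\big]+2i\sinh\tfrac p2\sum_\mu\hat S_\mu(\hat a_\mu-\hat a_\mu^\dagger)\le C_JN-\hat n/C_J .
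\]
Hence $\mathcal L^*\hat X\le e^{C_JN}-\hat X$, and
\begin{equation}\label{s:moment}
\Phi_t^*\hat X\le\hat X+e^{C_JN}\quad(t\ge0),\qquad\tr\rho\hat X\le e^{C_JN}\quad\text{for stationary }\rho .
\end{equation}
To justify this for unbounded $\hat X$, apply the same computation to $\hat X_0=e^{p\min(\hat n,n_0)}$. It gives $\mathcal L^*\hat X_0\le e^{C_JN}-\hat X_0\,1_{\hat n\le n_0}$, and we let $n_0\to\infty$. By Eq.~\eqref{s:moment}, time averages of the state have limit points in trace norm, so stationary states exist.

\emph{Path integral.} We expand $\Phi_t$ in $\Omega$; the series converges at finite $N$. Each spin then has a path $x_i=(\sigma_i^+(s),\sigma_i^-(s))_{0\le s\le t}$. A jump of the ket value $\sigma^+_i$ has weight $-i\Omega\,ds$, and a jump of the bra value $\sigma^-_i$ has weight $i\Omega\,ds$. We denote this measure by $\mathcal D$. Our observables are diagonal, so the two values agree at time $t$. Put
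\[
b_i=(\sigma_i^+-\sigma_i^-)/2,\qquad c_i=(\sigma_i^++\sigma_i^-)/2,\qquad|b_i|=\int_0^t|b_i(s)|\,ds .
\]
A maximal interval on which $b_i\ne0$ is called a blip \cite{Leggett}. Let
\[
Q_{\sigma^+\sigma}(dz)=\langle\sigma^+,z|\rho|\sigma,z\rangle\,d^{2M}z/\pi^M
\]
be the Husimi measure of the initial operator $\rho$, where $|z\rangle$ is a coherent state. For a function $O$ of the configuration,
\begin{equation}\label{s:path}
\tr[O\,\Phi_t(\rho)]=\sum_{\sigma^+,\sigma}\int Q_{\sigma^+\sigma}(dz)\int\mathcal D\;e^{S}\,O(\sigma^+(t)).
\end{equation}
The paths start from the ket configuration $\sigma^+$ and the bra configuration $\sigma$, and
\begin{equation}\label{s:action}
\begin{gathered}
S=g^2\sum_{i,j}K_{ij}\,\mathcal S(x_i,x_j)+i\sum_i\big\langle b_i,\,J(K\sigma)_i-\phi_i\big\rangle,\\
\mathcal S(x_i,x_j)=-\tfrac12\langle b_i,\mathsf Cb_j\rangle+i\langle b_i,R*(c_j-\sigma_j)\rangle .
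\end{gathered}
\end{equation}
The brackets denote integration over $[0,t]$, convolutions are taken over $[0,s]$, and
\begin{align*}
R(s)&=4e^{-ks}\sin s,\\
\mathsf C(s,s')&=4\big[\nu e^{-k|s-s'|}-(\nu+1)e^{-k(s+s')}\big]\cos(s-s'),\\
\phi_i(s)&=4\sum_\mu g_{i\mu}\re\big(z_\mu e^{-(k+i)s}\big)+g^2(K\sigma)_i\int_s^\infty R .
\end{align*}
The fields $\phi_i$ are real, and $\sum_i\|\phi_i\|_{L^2}^2\le C_J(|z|^2+N)$.

To derive Eq.~\eqref{s:path}, fix the paths. The modes are then linearly driven, so the adjoint evolution maps the identity to a multiple of the Weyl operator $\hat W=e^{i(u\cdot\hat a^\dagger+\bar u\cdot\hat a)}$, with $u_\mu=-2\sum_ig_{i\mu}\int b_i(s)e^{-(k-i)s}ds$. Suppose first that the modes start in their uncoupled stationary state. Then $\langle\hat W\rangle=e^{-\nu|u|^2/2}$, and the weight of the paths is the Feynman--Vernon functional of the correlation function $e^{-ks}(\nu\cos s-i\sin s)$ \cite{FV,Tamascelli}. This determines the multiple. For a general initial state we insert
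\[
\hat W=e^{|u|^2/2}\int e^{2i\re(\bar u\cdot z)}|z\rangle\langle z|\,d^{2M}z/\pi^M .
\]
The factor $e^{(\nu+1)|u|^2/2}$ produces the second term of $\mathsf C$. Finally we write $c_j=\sigma_j+(c_j-\sigma_j)$ and use $g^2\int_0^\infty R=J$.

\emph{Damping.} Direct integration gives
\[
\langle b,\mathsf Cb\rangle=8k\nu\int_0^t\Big|\int_s^tb(s')e^{-(k+i)(s'-s)}ds'\Big|^2ds-4\Big|\int_0^tb(s)e^{-(k+i)s}ds\Big|^2 .
\]
We use $K\ge\ell/2$ in the first term and $K\le\ell+5$ in the second. For any set $B$, the part $S_B$ of the action that involves only the paths of spins in $B$ then satisfies $\re S_B\le-\sum_{j\in B}\mathsf D(b_j)$, with
\begin{equation}\label{s:damp}
\begin{aligned}
\mathsf D(b)&\ge cJ^2|b|-C_J(n+1)&&\text{for a path with $n$ jumps,}\\
\mathsf D(b)&\ge cJ^2\min(u^3,u)-CJ\min(u^2,1)&&\text{for a single blip of length $u$.}
\end{aligned}
\end{equation}
For the first bound, the inner integral equals $b(s)/(k+i)$ up to an error that is exponentially small in the time to the next jump. For the second, restrict $s$ to the blip.

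\emph{Rates.} Define $Q_1(u)=4\nu\int_0^u(u-s)e^{-ks}\cos s\,ds$ and $Q_2(u)=\int_0^uds\int_s^\infty R$. With $y_i=\sigma_i\sum_{j\ne i}K_{ij}\sigma_j$, the second-order rates in slow time are
\begin{equation}\label{s:rate}
w_i(\sigma)=2J\int_0^\infty e^{-g^2K_{ii}Q_1(u)}\cos\big(Jy_iu+g^2K_{ii}Q_2(u)\big)\,du .
\end{equation}
These are the rates of Ref.~\cite{Fiorelli}. We have $g^2Q_1(u)\ge cJ^2\min(u^2,u)$. As $J\to\infty$, $g^2Q_1(s/J)\to s^2/2\beta$ and $g^2Q_2(s/J)\to s$. By dominated convergence, $w_i$ tends, uniformly in $y_i$ and $K_{ii}$, to the function \eqref{eq:w} with $K_{ii}$ in place of $\ell$. Regularity gives $|K_{ii}-\ell|\le2\alpha$ and $\sum_i|y_i-\sigma_ih_i|\le3\alpha N$. For any $\epsilon>0$, small $\alpha$ and large $J$, it follows that
\begin{equation}\label{s:marcus}
\sum_i|w_i(\sigma)-w(\sigma_ih_i)|\le\epsilon N\qquad\text{for all }\sigma .
\end{equation}

\section{Upper bound for complex counting fields}

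We begin with a decoupling inequality that preserves the cancellations within each site.

\begin{lemma}\label{l:dec}
Let $\mu_i$ be finitely many finite complex measures, and let $v_i(x)$ be bounded measurable maps into separable complex Hilbert spaces $\mathfrak h_i$. Let $\mathcal Q$ be the quadratic form of a symmetric complex-bilinear form on $\bigoplus_i\mathfrak h_i$. Suppose that $\mathcal Q$ vanishes on each $\mathfrak h_i$ and that $2|\mathcal Q(v)|\le D\|v\|^2$. Then
\[
\Big|\int e^{\mathcal Q(\oplus_iv_i(x_i))}\prod_i\mu_i(dx_i)\Big|^2\le\prod_i\iint e^{D\langle v_i(x'),v_i(x)\rangle}\mu_i(dx)\,\bar\mu_i(dx').
\]
\end{lemma}

\begin{proof}
By approximation we may assume finite dimension. Let $G$ be a real-linear centered Gaussian functional with $\E G(v)^2=D\|v\|^2/2+\re\mathcal Q(v)$, and set $\varphi(v)=G(v)-iG(iv)$. Then $\E e^{\varphi(v)}=e^{\mathcal Q(v)}$. The integral therefore equals $\E\prod_if_i$, where $f_i=\int e^{\varphi(v_i(x))}\mu_i(dx)$.

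Theorem 1(i) of Chen, Dafnis and Paouris \cite{CDP} contains the following statement. If the covariance matrix of jointly Gaussian centered vectors $G_i$ is at most twice its block-diagonal part, then $\E\prod_i|f_i(G_i)|\le\prod_i(\E|f_i(G_i)|^2)^{1/2}$. This applies to the restrictions $G_i$ of $G$ to $\mathfrak h_i$, because $\E G(v)^2\le D\|v\|^2=2\sum_i\E G(v_i)^2$. Computing $\E|f_i|^2$ gives the claim.
\end{proof}

From now on we choose
\begin{equation}
t=J^{2/5}/\Omega,\qquad\tau=\Omega^2t/J=\Omega J^{-3/5},\qquad\text{so that}\quad\tau t=J^{-1/5},\quad\Omega^2=o(\tau).
\end{equation}
This time is long enough for initial coherences to be negligible, and short enough that long blips cannot shift the phases of the other spins appreciably.

\begin{lemma}\label{l:kernel}
Let $\epsilon\in(0,1)$. Take $\alpha$ small and $J$ large, then $\Omega$ small, then $N$ large. For all complex $\theta$ with $|\theta_i|\le\Theta$, and all $\sigma^+,\sigma,z$,
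\[
\Big|\int\mathcal D\,e^Se^{\theta\cdot\sigma^+(t)}\Big|\le\big|e^{\theta\cdot\sigma+\tau\mathcal H_\theta(\sigma)}\big|\,(\epsilon\tau)^{d(\sigma^+,\sigma)}\exp\big(C\epsilon\tau N+C_J\Omega^2|z|^2\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: ordinary and exceptional paths.} Call a path ordinary if it starts with $b=0$ and has either no jump or a single blip, of length at most $1$. Fix the set $B$ of spins whose paths are not ordinary, and fix these paths. The action splits as
\[
S=S_B+\sum_{i\notin B}\big[S_i^0(x_i)+\Upsilon_i(x_i)\big]+\mathcal Q,
\]
where
\begin{align*}
S_i^0(x)&=g^2K_{ii}\mathcal S(x,x)+iJ(K\sigma)_i\textstyle\int b,\\
\Upsilon_i(x)&=g^2\sum_{j\in B}K_{ij}[\mathcal S(x,x_j)+\mathcal S(x_j,x)]-i\langle b,\phi_i\rangle,\\
\mathcal Q&=g^2\sum_{i\ne j,\ i,j\notin B}K_{ij}\mathcal S(x_i,x_j).
\end{align*}

A one-blip path is labeled by the start $s$ and length $u$ of the blip, by the branch that jumps first, and by whether the spin ends flipped. Both $b$ and $c-\sigma_i$ equal $\sigma_i$ times a function of this label. Let $\mu_i^0$ be the measure $\mathcal D\,e^{S_i^0}e^{\theta_i(\sigma_i^+(t)-\sigma_i)}$ on the labels with $u\le1$. Its density is bounded in modulus by $C\Omega^2\exp(-cJ^2u^2+C_Je^{-2ks})$. This bound defines a measure $\bar\mu$, independent of $i$, of mass at most $C\tau$.

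The two jumps contribute $+\Omega^2$ if the spin flips and $-\Omega^2$ otherwise. The two choices of the first branch give the phases $\pm[Jy_iu+g^2K_{ii}Q_2(u)]$. Comparing with Eq.~\eqref{s:rate}, we find the total mass
\begin{equation}\label{s:mass}
\mu_i^0(1)=\tau w_i(\sigma)\big(e^{-2\theta_i\sigma_i}-1\big)+O(\epsilon\tau).
\end{equation}
Indeed, the ends of the time interval contribute $O(C_J\Omega^2)$, and the lengths $u>1$ contribute $O(\tau e^{-cJ^2})$.

Put $\mu_i'=e^{\Upsilon_i}\mu_i^0$ and $\mu_i=\delta_\emptyset+\mu_i'$, where $\emptyset$ is the constant path. The sum over the ordinary paths is $Z(1)$, where
\[
Z(\lambda)=\int e^{\lambda\mathcal Q}\prod_{i\notin B}\mu_i(dx_i).
\]

\emph{Step 2: the sources $\Upsilon_i$.} Let $a_i=\sup_x|\re\Upsilon_i(x)|$ and $q_i=\int|\im\Upsilon_i|^2d\bar\mu$. The operator $\mathsf C$ is bounded on $L^2$, and an ordinary path has $\|b\|_{L^2}\le1$. Also $|\im[\mathcal S(x,x_j)+\mathcal S(x_j,x)]|\le C(1+|b_j|)$. Since $\|K\|\le C$, these facts give
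\begin{equation}\label{s:sources}
\sum_ia_i^2\le C_J\sum_{j\in B}|b_j|,\qquad\sum_iq_i\le C\tau J^2\sum_{j\in B}(1+|b_j|^2)+C_J\Omega^2(|z|^2+N).
\end{equation}
The total variation of $\mu_i'$ satisfies $|\mu_i'|\le C\tau e^{a_i}$. If $a_i\le\epsilon$, then $|\mu_i'(1)-\mu_i^0(1)|\le C\epsilon\tau+Cq_i/\epsilon$. If $a_i>\epsilon$, we use instead
\begin{equation}\label{s:large}
\log(1+C_J\tau e^{a})+C\tau\le o(1)\,a^2,\qquad\text{uniformly in }a>\epsilon .
\end{equation}
We abbreviate $\mathcal E=o(1)\sum_ia_i^2+(C/\epsilon)\sum_iq_i$.

\emph{Step 3: the ordinary spins.} We claim that
\begin{equation}\label{s:Z}
\log|Z(1)|\le\tau\,\re\mathcal H_\theta(\sigma)+C\epsilon\tau N+C\tau|B|+\mathcal E .
\end{equation}
We first factorize the interaction. For a one-blip path, $R*(c-\sigma_i)$ is the convolution of $\bar R(u)=1_{u>0}\int_0^uR$ with the measure $dc$, which has total variation at most $2$. Multiply $\bar R$ by a smooth cutoff equal to $1$ on $[-t,t]$ and to $0$ outside $[-2t,2t]$. The Fourier transform of the product is $O(\min(t,|\omega|^{-1},\omega^{-2}))$, so its $L^1$ norm is $O(\log t)$. The Fourier transforms of $b$ and $dc$ are bounded. Together with the boundedness of $\mathsf C$, this writes $\mathcal S(x,x')$ as the bilinear $L^2$ pairing of two vectors $v^1(x)$ and $v^2(x')$. The vector $v=(v^1,v^2)$ satisfies $\|v\|^2\le C_J\log t$ and $v(\emptyset)=0$. If $I$ is the set of ordinary spins that have a blip, then
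\begin{equation}\label{s:Q}
|\mathcal Q|\le C_J\|K_I^{\rm off}\|\,|I|\log t,\qquad|\re\mathcal Q|\le C_J|I| .
\end{equation}
The second bound holds because $\re\mathcal Q$ involves only $\mathsf C$.

Let $|\lambda|=\lambda_0:=(\log t)^{-2}$. Lemma~\ref{l:dec} applies with $D=2\lambda_0g^2\|K^{\rm off}\|$, and $D\|v\|^2\le1$ for small $\Omega$. It gives
\[
|Z(\lambda)|^2\le\prod_{i\notin B}\big(|1+\mu_i'(1)|^2+2|\mu_i'|^2\big).
\]
By Eqs.~\eqref{s:marcus} and \eqref{s:mass} and Step 2, $Z(\lambda)$ obeys the bound \eqref{s:Z} on this circle.

Let $Z_{\rm sp}(\lambda)$ be the part of $Z(\lambda)$ with $|I|\le\sqrt\tau N$. Both for $|\lambda|=\lambda_0$ and for $\lambda=1$, Eq.~\eqref{s:Q} gives $|e^{\lambda\mathcal Q}|\le e^{C_J|I|}$. In these two cases,
\[
|Z-Z_{\rm sp}|\le e^{-\sqrt\tau N}\prod_i(1+C_J|\mu_i'|)\le\exp\big(-\sqrt\tau N+C_J\tau N+\mathcal E\big),
\]
which is negligible compared with \eqref{s:Z}. Next let $|\lambda|=\lambda_1:=\tau^{-1/7}$. Regularity gives $\|K_I^{\rm off}\|\le A\tau^{1/6}$ for the sets $I$ in $Z_{\rm sp}$, so that $|\lambda\mathcal Q|\le|I|$. Hence
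\[
|Z_{\rm sp}(\lambda)|\le\prod_i(1+e|\mu_i'|)\le e^{C\tau N+\mathcal E}.
\]
We apply Hadamard's three-circle theorem to the entire function $Z_{\rm sp}$. At $|\lambda|=1$ the outer circle has weight $\log(1/\lambda_0)/\log(\lambda_1/\lambda_0)=o(1)$. The bound on the inner circle therefore extends to $\lambda=1$ with a loss $o(\tau N)$. This proves Eq.~\eqref{s:Z}.

\emph{Step 4: the exceptional spins.} We sum over $B$ and its paths in absolute value. By Eqs.~\eqref{s:sources} and \eqref{s:Z}, a path with $n$ jumps carries the weight
\[
C\,\Omega^n\exp\big[-\mathsf D(b)+o(1)(1+|b|)+C\epsilon^{-1}\tau J^2|b|^2\big].
\]
The last term is $o(1)$ if $|b|\le1$. In general it is at most $C\epsilon^{-1}J^{9/5}|b|$, because $\tau|b|\le\tau t=J^{-1/5}$. For large $J$ it is absorbed by the linear damping in Eq.~\eqref{s:damp}. There are three kinds of exceptional path.
\begin{itemize}
\item A single blip that is already present at time $0$ has total weight at most $C\Omega J^{-2/3}=C\tau J^{-1/15}$.
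\item A single later blip of length greater than $1$ has total weight at most $C\Omega^2t\,e^{-cJ^2}=C\tau Je^{-cJ^2}$.
\item In a path with several blips, each blip contributes at most $C_J\Omega^2t$, or $C_J\Omega$ if it is present at time $0$. Both are at most $C_J\tau$, so these paths have total weight at most $C_J\tau^2$.
\end{itemize}
The total is at most $\epsilon\tau$ per spin. The set $B$ must contain every site at which $\sigma^+$ and $\sigma$ differ. Summing over $B$ thus gives at most $(\epsilon\tau)^{d(\sigma^+,\sigma)}(1+\epsilon\tau)^N$.
\end{proof}

\section{Lower bound from subharmonicity}

We identify functions of $\sigma$ with diagonal operators.

\begin{lemma}\label{l:two}
Let $\epsilon\in(0,1)$. Take $\alpha$ small and $J$ large, let $\Lambda>0$ be arbitrary, and then take $\Omega$ small and $N$ large. For $\theta\in[-\Theta,\Theta]^N$ put $\psi=\theta\cdot\sigma+\tau\mathcal H_\theta(\sigma)$. Then, as quadratic forms,
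\begin{equation}\label{s:two}
e^{\psi-C\epsilon^{1/3}\tau N}-e^{-\Lambda N}\hat X\;\le\;\Phi_t^*\big(e^{\theta\cdot\sigma}\big)\;\le\;e^{\psi+C\epsilon^{1/3}\tau N}+e^{-\Lambda N}\hat X .
\end{equation}
\end{lemma}

\begin{proof}
We use Lemma~\ref{l:kernel} with $3\Theta$ in place of $\Theta$. Since $|\psi|\le CN$, it suffices to test Eq.~\eqref{s:two} on states with $\tr\rho\hat X\le e^{(\Lambda+C)N}$. For $|\lambda|\le2$ define
\[
f(\lambda)=\tr\big[e^{\lambda\theta\cdot\sigma}\,\Phi_t(\rho A_\lambda)\big],\qquad A_\lambda=\exp\big(\psi-\lambda\theta\cdot\sigma-\tau\mathcal H_{\lambda\theta}\big).
\]
The function $f$ is analytic. Since $\Phi_t$ preserves the trace, $f(0)=\tr\rho e^\psi$. Lemma~\ref{l:kernel} gives
\[
|f(\lambda)|\le e^{C\epsilon\tau N}\sum_{\sigma^+,\sigma}(\epsilon\tau)^{d(\sigma^+,\sigma)}e^{\psi(\sigma)}\int|Q_{\sigma^+\sigma}|(dz)\,e^{C_J\Omega^2|z|^2}.
\]
The Husimi densities satisfy $|Q_{\sigma^+\sigma}|^2\le Q_{\sigma^+\sigma^+}Q_{\sigma\sigma}$. By Eq.~\eqref{s:lip}, $|\psi(\sigma)-\psi(\sigma^+)|\le\epsilon\tau N+Cd(\sigma^+,\sigma)$. The double sum is therefore at most $e^{C\epsilon\tau N}$ times its diagonal part.

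With $p'=1-e^{-p}$ we have $\sum_\sigma\int Q_{\sigma\sigma}(dz)\,e^{p'|z|^2}=e^{pM}\tr\rho\hat X$. Hence the region $|z|^2>\Lambda'N$ is negligible for some $\Lambda'$ independent of $\Omega$. In the remaining region $C_J\Omega^2|z|^2=o(\tau N)$. We conclude that
\begin{equation}\label{s:f}
|f(\lambda)|\le e^{C\epsilon\tau N}f(0)\qquad(|\lambda|\le2).
\end{equation}
Since $A_1=1$, the case $\lambda=1$ is the upper bound in Eq.~\eqref{s:two}.

The function $\log|f(\lambda)/f(0)|-C\epsilon\tau N$ is subharmonic and nonpositive on the disc $|\lambda|\le2$. Its average over the disc is at least its value $-C\epsilon\tau N$ at the center. Put $r=\epsilon^{1/3}$. There must then be a point with $|\lambda-1|\le r$ at which
\[
|f(\lambda)|\ge e^{-4C\epsilon\tau N/r^2}f(0).
\]
At this point put $\theta'=(2\re\lambda-1)\theta$. The Cauchy--Schwarz inequality, applied in a Stinespring dilation of $\Phi_t$, gives
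\[
|f(\lambda)|^2\le\tr\big[e^{\theta\cdot\sigma}\Phi_t(\rho)\big]\;\tr\big[e^{\theta'\cdot\sigma}\Phi_t(A_\lambda^\dagger\rho A_\lambda)\big].
\]
The normalized state proportional to $A_\lambda^\dagger\rho A_\lambda$ satisfies the moment condition with a larger $\Lambda$. By the upper bound just proved and Eq.~\eqref{s:lip}, the second factor is at most
\[
e^{C\epsilon\tau N}\,\tr\big[\rho\,|A_\lambda|^2e^{\theta'\cdot\sigma+\tau\mathcal H_{\theta'}}\big]\le e^{Cr\tau N}f(0).
\]
The last three inequalities give $\tr[e^{\theta\cdot\sigma}\Phi_t(\rho)]\ge e^{-Cr\tau N}f(0)$, which is the lower bound.
\end{proof}

\section{Readout and proof of Theorem \ref{thm:dyn}}

\begin{lemma}\label{l:read}
For every $\delta\in(0,1)$ there is a time $t_0$, independent of $\Omega$ and $N$, such that the following holds for small $\Omega$ and large $N$. There are completely positive maps $\Phi^y$, indexed by $y\in\{\pm1\}^N$, with $\sum_y\Phi^y=\Phi_{t_0}$ and
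\[
\sum_y\tr\big[1_{d(\sigma,y)>\delta N}\,\Phi^y(\rho)\big]\le e^{-N/\delta}\qquad\text{for every state }\rho .
\]
\end{lemma}

\begin{proof}
The dissipator is pure loss at rate $\eta$, plus equal gain and loss at rate $\kappa$. The second part is an average over a classical complex white-noise force on each mode. From this noise we split off one real Gaussian component per mode. We choose its time profile proportional to $i[\dot f+(k+i)f]$, with $f(s)\propto\sin(\pi s/t_0)$. This component displaces mode $\mu$ by $u_\mu f(s)$. Here $u\in\mathbb R^M$ is a standard Gaussian vector independent of the remaining noise, and $\bar f:=\int_0^{t_0}f\ge\sqrt{t_0}/C_J$ for $t_0\ge1$. The displacement vanishes at both ends of the interval. Its only effect is to add $2f(s)\sum_\mu u_\mu\hat S_\mu$ to the Hamiltonian.

Fix the remaining noise, and let $V_u$ be the isometric dilation of the resulting evolution. Let $\mathsf G=(g_{i\mu})$. In the Dyson series of $V_u$ in $\Omega$, each sequence of flips contributes an isometry that does not depend on $u$, multiplied by $e^{-iu\cdot Y}$. Here
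\[
Y=2\int_0^{t_0}f(s)\,\mathsf G^T\sigma(s)\,ds
\]
is determined by the flips and the final configuration. Let $V'_x$ be the Fourier transform, from $u$ to $x\in\mathbb R^M$, of $V_u$ times the square root of the Gaussian density. By Plancherel's theorem, $\int V_x'\rho V_x'^\dagger dx=\E V_u\rho V_u^\dagger$. In each Dyson term, the factor $e^{-iu\cdot Y}$ is replaced by the square root of a Gaussian density in $x$ with mean $Y$ and covariance $1/4$.

Let $y(x)$ be a configuration that minimizes $|x-2\bar f\,\mathsf G^Ty|$. We define $\Phi^y$ by integrating over the $x$ with $y(x)=y$, tracing out the bath and averaging over the remaining noise.

Consider a term with at most $\delta'N$ flips and final configuration $\sigma$. Then $|Y-2\bar f\,\mathsf G^T\sigma|\le Cg\bar f\sqrt{\delta'N}$. Since $K\ge\ell/2$, we also have $|\mathsf G^T(y-\sigma)|^2\ge2\ell g^2d(y,\sigma)$. Take $\delta'=c\delta$ with $c$ small. Then $d(y(x),\sigma)>\delta N$ forces $|x-Y|^2\ge t_0\delta N/C_J$. As $M\le AN$, this has Gaussian probability at most $e^{-4N/\delta}$ when $t_0$ is large.

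The Dyson terms have total weight $e^{\Omega t_0N}$. Those with more than $\delta'N$ flips have total weight at most $(e\Omega t_0/\delta')^{\delta'N}$. The triangle inequality in $L^2(dx)$ gives the claim for small $\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dyn}]
Fix a small $\Delta_0$. Apply Lemma~\ref{l:two} with $\Theta+1$ in place of $\Theta$, and with its accuracy chosen so that the error in the exponent is at most $\sqrt{\Delta_0}\,\tau N$. Let $\Delta\in[\Delta_0,2\Delta_0]$ be a multiple of $\tau$, and let $\Psi=(\Phi_t)^{\Delta/\tau}$.

Fix a configuration $y$. By Eq.~\eqref{s:lip},
\[
|\mathcal H_\theta(\sigma)-\mathcal H_\theta(y)|\le C\sqrt\Delta\,N+C\,d(\sigma,y)/\sqrt\Delta .
\]
The function $d(\sigma,y)$ is affine in $\sigma$. After each use of Eq.~\eqref{s:two}, we can therefore bound $e^\psi$ from above or from below by the exponential of an affine function. The counting field changes by at most $C\tau/\sqrt\Delta$ per step, and by at most $C\sqrt\Delta$ in total. Iterating, and using Eq.~\eqref{s:moment} for the remainders, we find that $\Psi^*(e^{\theta\cdot\sigma})$ lies between the two operators
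\begin{equation}\label{s:macro}
\exp\Big(\theta\cdot\sigma+\Delta\mathcal H_\theta(y)\pm C\Delta^{3/2}N\pm C\sqrt\Delta\,d(\sigma,y)\Big)\pm e^{(C_J-\Lambda)N}\hat X .
\end{equation}

Apply Lemma~\ref{l:read}, with $\delta=\Delta_0^2$, to the last $t_0$ units of time of $\Psi$. This decomposes $\Psi$ into completely positive maps $\Psi^y$. Define
\[
\Prob(\sigma^0,\dots,\sigma^n)=\tr\,\Psi^{\sigma^n}\cdots\Psi^{\sigma^0}(\rho).
\]
This process is stationary because $\Psi\rho=\rho$, and property (i) follows from Lemma~\ref{l:read}.

The conditional states given $\sigma^0,\dots,\sigma^n$ average to $\rho$. We apply Markov's inequality to Eq.~\eqref{s:moment} and to Lemma~\ref{l:read}. Outside a set of histories of probability $e^{-N}$, the conditional state has $\langle\hat X\rangle\le e^{C_JN}$, and it gives probability at most $e^{-N/2\delta}$ to the event $d(\sigma,\sigma^n)>\delta N$.

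Take the expectation of Eq.~\eqref{s:macro} in such a state, with $y=\sigma^n$ and $\Lambda$ large. Then use Lemma~\ref{l:read} once more to replace the final configuration by $\sigma^{n+1}$. This gives Eq.~\eqref{eq:laplace} with error $C\Delta^{3/2}N$. It remains to choose $\Delta_0$ so small that $\Delta\le\epsilon$ and $C\sqrt\Delta\le\epsilon$.
\end{proof}

\section{The free-energy landscape}

From here on we assume that $\beta<3/2$ or that $P\le2$. In the first case, the dimension $P$ may vary along the sequences below.

\begin{lemma}\label{l:land}
There are countably many pairs $(E_j,c_j)$, with $c_j>0$, that have the following property. Every bounded sequence of points $m$ with $|\nabla F(m)|\to0$ has a subsequence along which one of two alternatives holds.

(a) $\dist(m,\mathcal P_\beta)\to0$.

(b) $\beta>1$, $\dist(m,\mathcal P_\beta)>m_*/2$, and $F(m)\to E_j$ for some $j$. Moreover, for every $r\in(0,c_j]$ there are points $m'$ with $|m'-m|\le r$ and $\limsup F(m')\le E_j-c_jr^4$.
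\end{lemma}

\begin{proof}
\emph{Step 1: a one-dimensional inequality.} For a symmetric random variable $Y$, consider the odd function $G_Y(y)=\E\tanh\beta(y+Y)$. Put $p=\tanh^2\beta y$ and $q=\tanh^2\beta Y$. Symmetrizing in $Y$ gives $G_Y'=\beta\,\E T$, where
\[
T=\frac{(1-p)(1-q)(1+pq)}{(1-pq)^2},\qquad1-T=\frac{q(1-p)^2+p(1-q)^2}{(1-pq)^2}.
\]
With $\varrho=(3+pq)/(3+3pq)\le1-pq/3$, differentiation gives
\[
(1-p)\,\partial_p\log T=-1+3\varrho\,\frac{q(1-p)^2+pq(1-p)(1-q)}{(1-pq)^2}\le-1+3(1-T).
\]
The inequality follows from $pq(1-p)(1-q)\le\frac13pq^2(1-p)^2+p(1-q)^2$. By Jensen's inequality, $(1-p)\,\partial_p\E T\le\E T\,(2-3\E T)$. Thus $G_Y''(y)<0$ whenever $y>0$ and $G_Y'(y)>2\beta/3$.

If $\beta<3/2$, it follows that $G_Y'-1$ vanishes at most once on $(0,\infty)$, and that it passes from positive to negative values there. Consequently,
\begin{equation}\label{s:G}
G_Y\text{ has at most one positive fixed point $x$, and if it has one, then }G_Y'(0)>1>G_Y'(x).
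\end{equation}
If $P\le2$, we will need Eq.~\eqref{s:G} only for $Y=0$, where it holds for all $\beta$.

\emph{Step 2: passing to a limit.} By symmetry we may assume $m_1\ge m_2\ge\dots\ge0$. Along a subsequence, $m_\mu\to x_\mu$ for every $\mu$, and $|m|^2\to v$. Then $\xi\cdot m$ converges in law, with its moments, to
\[
X=\sum_\mu x_\mu\xi_\mu+\sqrt{v-|x|^2}\,Z,
\]
where $Z$ is an independent standard Gaussian variable. From $m\cdot\nabla F\to0$ we obtain $\E X^2=\E X\tanh\beta X$. If $\beta\le1$ this forces $v=0$, which is alternative (a). From now on let $\beta>1$.

\emph{Step 3: the case $x_1>0$.} For $\mu\ge2$ let $Y=X-x_1\xi_1-x_\mu\xi_\mu$. The limits of the equations $\partial_1F\to0$ and $\partial_\mu F\to0$ say that $x_1+x_\mu$ and $x_1-x_\mu$ are fixed points of $G_Y$. By Eq.~\eqref{s:G}, $x_\mu\in\{0,x_1\}$. So a finite number $n$ of the coordinates equal $x_1$, and the others vanish.

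Let $Y_1=X-x_1\xi_1$, so that $x_1$ is a fixed point of $G_{Y_1}$. Uniformly in $\mu>n$,
\[
\partial_\mu F(m)=\beta m_\mu\big[1-G_{Y_1}'(x_1)+o(1)\big].
\]
The bracket has a positive limit by Eq.~\eqref{s:G}, so $\sum_{\mu>n}m_\mu^2\to0$. Hence $X=x_1(\xi_1+\dots+\xi_n)$. The equation $\E X^2=\E X\tanh\beta X$ determines $x_1$ uniquely for each $n$, because $\tanh(u)/u$ is strictly decreasing for $u>0$.

If $n=1$, we are in case (a). If $n\ge2$, the limit point lies at distance at least $m_*/\sqrt2$ from $\mathcal P_\beta$. There the second derivative of $F$ along $e_1-e_2$ is a positive multiple of $1-G_Y'(0)$, with $Y=x_1(\xi_3+\dots+\xi_n)$. This is negative by Eq.~\eqref{s:G}, since $2x_1$ is a fixed point of $G_Y$. So (b) holds.

\emph{Step 4: the case $x_1=0$.} Now $X=\sqrt v\,Z$ and $\liminf\dist(m,\mathcal P_\beta)\ge m_*$. If $v=0$, then $F$ decreases quadratically along $e_1$, and (b) holds.

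The case $v>0$ occurs only if $P\to\infty$, so that $\beta<3/2$. Let $\Sigma=\sech^2\beta X$. Gaussian integration by parts gives $\E\Sigma=1/\beta$, which determines $v$. Take $m'=ye_1+\sqrt{1-y^2/v}\,(m-m_1e_1)$. Then $\xi\cdot m'$ converges to $y\xi_1+\sqrt{v-y^2}\,Z$, which has variance $v$ and fourth cumulant $-2y^4$. The fourth derivative of $\log\cosh$ is $4\,\sech^2-6\,\sech^4$. Therefore
\[
\lim\,[F(m')-F(m)]=\frac{\beta^4y^4}{12}\,\E\big(4\Sigma-6\Sigma^2\big)+O(y^6).
\]
The expectation is at most $(4-6/\beta)/\beta<0$. Taking $y=r/2$ gives (b).
\end{proof}

The function $F$ is coercive and its Hessian is bounded, uniformly in the dimension. Minimizing sequences therefore satisfy $|\nabla F|\to0$, and they cannot be of type (b). Hence $\inf F=F_*:=F(m_*e_1)$, and
\begin{equation}\label{s:min}
F(m)\to F_*\quad\text{implies}\quad\dist(m,\mathcal P_\beta)\to0 .
\end{equation}

\section{Steering and proof of Theorem \ref{thm:main}}

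In this section $t$ denotes slow time. We extend $m(\cdot)$ and $h(\cdot)$ linearly to profiles $s\in[-1,1]^N$, and write $\|s\|_1=N^{-1}\sum_i|s_i|$.

A \emph{control of size $U$} consists of at most $U$ disjoint time intervals, called pulses. Each pulse comes with numbers $u_i^\pm\in[0,U]$ and a $1$-Lipschitz function $\chi:\mathbb R\to[0,1]$ supported in $[-U,U]$. During a pulse, the controlled flip rate of a spin in state $\pm1$ is
\[
c_i^\pm(h)=w(\pm h)+u_i^\pm\chi(h).
\]
Outside the pulses it is $w(\pm h)$. The controlled flow is
\begin{equation}\label{s:flow}
\dot s_i=c_i^-(h_i(s))\,(1-s_i)-c_i^+(h_i(s))\,(1+s_i).
\end{equation}
The \emph{cost} of a pulse is its duration times $N^{-1}\sum_i(u_i^++u_i^-)$ times $\log\sup_{i,\pm,h}[c_i^\pm(h)/w(\pm h)]$. The cost of a control is the sum of the costs of its pulses. In the absence of pulses we obtain the \emph{free flow}
\[
\dot s_i=\Gamma(h_i)(\tanh\beta h_i-s_i),\qquad\Gamma(h)=w(h)+w(-h)>0 .
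\]

\begin{lemma}\label{l:track}
Given $T,U,\varepsilon>0$, there are $\Theta$ and $c_1>0$ such that the following holds for all small enough $\epsilon$ and $\alpha$, and large $N$. Suppose that Eq.~\eqref{eq:laplace} holds for all histories, with $\Delta\le\epsilon$. Condition on the history up to step $n_0$, and let $s$ solve Eq.~\eqref{s:flow} for a control of size $U$, with $s(0)=\sigma^{n_0}$. Then the event
\[
|m(\sigma^{n_0+n})-m(s(n\Delta))|\le\varepsilon\qquad\text{for all }n\le T/\Delta
\]
has probability at least $e^{-N({\rm cost}+\varepsilon)}$. For the free flow it has probability at least $1-e^{-c_1N}$.
\end{lemma}

\begin{proof}
We take $n_0=0$, and let constants depend on $T$ and $U$. At each step, write $c_i$ and $w_i$ for the controlled and free flip rates of spin $i$ in the current configuration. Choose $\theta^n$ by $e^{-2\theta_i^n\sigma_i^n}=c_i/w_i$. These fields are bounded in terms of $U$, and we let $\Theta$ exceed this bound by $1$.

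Let $\tilde\Prob$ be the law obtained by weighting each step with $e^{\theta^n\cdot(\sigma^{n+1}-\sigma^n)}$ and normalizing that step. Define the noise by $\omega_i^n=\sigma_i^{n+1}-\sigma_i^n+2\Delta\sigma_i^nc_i$. If the vectors $v^n\in[-1,1]^N$ depend only on the history up to step $n$, and $|\lambda|\le1$, then Eq.~\eqref{eq:laplace} gives
\[
\tilde\E\exp\Big(\lambda\sum_{n<T/\Delta}v^n\cdot\omega^n\Big)\le\exp\big[CN(\lambda^2+\epsilon)\big].
\]
For a small $a>0$, and $\epsilon$ much smaller than $a^4$, it follows that
\begin{equation}\label{s:conc}
\tilde\Prob\Big(\Big|\sum_nv^n\cdot\omega^n\Big|>a^2N\Big)\le2e^{-ca^4N}.
\end{equation}

Let $s^n$ be the Euler approximation of Eq.~\eqref{s:flow} with step $\Delta$. Then $|m(s^n)-m(s(n\Delta))|\le C\Delta$. The difference $f^n=\sigma^n-s^n$ satisfies
\[
f^n=\sum_{j<n}D_{jn}(\omega^j+\Delta r^j),\qquad|r^j|\le C\sqrt N\,|m(f^j)| .
\]
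Here $D_{jn}$ is the diagonal matrix with entries $\prod_{j<l<n}[1-\Delta(c_i^++c_i^-)(h_i(s^l))]\in[0,1]$, which is not random. The term $r^j$ accounts for the difference between $h(\sigma^j)$ and $h(s^j)$.

Take a $1/2$-net of the unit sphere of $\mathbb R^P$ with at most $5^P$ points $e$. Clip the entries of $\Xi e$ at $\pm1/a$. The part removed has $\ell^1$ norm at most $4aN$, so its inner product with $f^n$ is at most $8aN$. Apply Eq.~\eqref{s:conc}, for every $e$ and every $n$, to $aD_{jn}$ times the clipped vector. If $\alpha$ is small, then with $\tilde\Prob$-probability at least $1-e^{-ca^4N/2}$,
\[
|m(f^n)|\le Ca+C\Delta\sum_{j<n}|m(f^j)|\qquad\text{for all }n .
\]
For small $a$, Gronwall's inequality gives the event in the statement. For the free flow $\tilde\Prob=\Prob$, and the proof is complete in that case.

In general, apply Eq.~\eqref{s:conc} also to $v^n=\theta^n/\Theta$. On the resulting event, Eq.~\eqref{eq:laplace} gives
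\[
\log\frac{d\tilde\Prob}{d\Prob}\le\Delta\sum_{n,i}\Big(c_i\log\frac{c_i}{w_i}-c_i+w_i\Big)+C(a^2+\epsilon)N .
\]
Each summand is at most $(c_i-w_i)\log(c_i/w_i)$. The right-hand side is therefore at most $N({\rm cost}+\varepsilon/2)$ when $a$ and $\epsilon$ are small, which proves the lower bound.
\end{proof}

\begin{lemma}\label{l:flow}
Let $\zeta>0$ be small. Each of the following statements holds for all small enough $\alpha$, with probability tending to one over the patterns. The constants do not depend on $\alpha$ or $N$.

(a) There are $T_a<T_b$ with the following property. If the overlap vector of a free trajectory stays within $2\zeta$ of one point of $\mathcal P_\beta$ on $[0,T_a]$, then it stays within $\zeta/2$ of one point of $\mathcal P_\beta$ for all $t\ge T_b$.

(b) For every $\delta>0$ there are $T,U$ with the following property. From every initial profile, some control of size $U$ and cost at most $\delta$ keeps the overlap vector within $\zeta/2$ of one point of $\mathcal P_\beta$ for all $t\ge T$. Here the bound on $\alpha$ depends on $\delta$.
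\end{lemma}

\begin{proof}
\emph{Step 1: averaging over the patterns.} Let $\xi_i$ be the $i$th row of $\Xi$. For any fixed Lipschitz function $f$,
\begin{equation}\label{s:lln}
\sup_{|m|\le4}\Big|\frac1N\sum_if(\xi_i\cdot m)-\E f(\xi\cdot m)\Big|
\end{equation}
is smaller than any prescribed number once $\alpha$ is small, with probability tending to one. Indeed, a deviation $a$ at a fixed $m$ has probability at most $2e^{-ca^2N}$. An $a$-net has at most $(C/a)^P$ points, and $\|\Xi\|\le2\sqrt N$ controls the interpolation between them. We use this for finitely many functions $f$.

Let $F_N$ be the function \eqref{eq:F} with the expectation replaced by the average over the rows of $\Xi$. Then $F_N-F$ is uniformly small on $|m|\le4$. Its Hessian is bounded, so its gradient is uniformly small on $|m|\le3$. Note that $|m(s)|\le2$ for every profile.

\emph{Step 2: a Lyapunov function.} Let
\[
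\mathcal F(s)=\frac1N\sum_i\int_0^{s_i}{\rm artanh}\,y\,dy-\frac\beta2|m(s)|^2 .
\]
This function is bounded, and $|\mathcal F(s)-\mathcal F(s')|\le C\|s-s'\|_1^{1/2}$. By Legendre duality,
\begin{equation}\label{s:dual}
F_N(m(s))\le\mathcal F(s),\qquad\mathcal F(\tanh\beta\Xi m)\le F_N(m).
\end{equation}
Along the free flow,
\[
\dot{\mathcal F}=-\frac1N\sum_i\Gamma(h_i)({\rm artanh}\,s_i-\beta h_i)(s_i-\tanh\beta h_i)\le-\frac1N\sum_i\Gamma(h_i)(s_i-\tanh\beta h_i)^2 .
\]
We have $\sum_ih_i^2\le16N$, and $\Gamma$ is positive and continuous. Hence, for each $\varepsilon>0$, every interval of free flow of some length $T(\varepsilon)$ contains an instant at which $\|s-\tanh\beta h\|_1\le\varepsilon$. We call such an instant \emph{relaxed}. If $\varepsilon$ and $\alpha$ are small, then at a relaxed instant both $|\nabla F(m(s))|$ and $|\mathcal F(s)-F(m(s))|$ are as small as we wish.

Suppose that at a relaxed instant $m(s)$ lies within a sufficiently small distance $\zeta'=\zeta'(\zeta)$ of $\mathcal P_\beta$. Then $\mathcal F$ stays close to $F_*$ along the free flow from that instant on. By Eqs.~\eqref{s:min} and \eqref{s:dual}, the overlap vector stays within $\zeta/2$ of $\mathcal P_\beta$, and by continuity it stays near a single point. We then say that the trajectory is \emph{captured}.

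\emph{Step 3: proof of (a).} If $\beta\le1$, Lemma~\ref{l:land} shows that every free trajectory is captured at its first relaxed instant.

Let $\beta>1$, and suppose that $m(s)$ stays within $2\zeta$ of $m_*e_\mu$ on $[0,T_a]$. On this interval,
\[
\dot s_i=\Gamma(m_*)(m_*\xi_{i\mu}-s_i)+O(|h_i-m_*\xi_{i\mu}|).
\]
For large $T_a$ we obtain $\|s(T_a)-m_*\Xi e_\mu\|_1\le C\zeta$, and so $\mathcal F(s(T_a))\le F_*+C\sqrt\zeta$. If $\zeta$ is small, Eq.~\eqref{s:min} keeps $m(s)$ within $m_*/2$ of $\mathcal P_\beta$ at all later times. This excludes alternative (b) of Lemma~\ref{l:land}. For small $\varepsilon$, the trajectory is therefore captured at the next relaxed instant. We take $T_b=T_a+T(\varepsilon)$.

\emph{Step 4: a finite list of obstacles.} We turn to (b), and may assume $\beta>1$. Choose small $r_j\le\min(c_j,1)$ and put $\epsilon_j=c_jr_j^4/4$, in such a way that $\sum_jr_j\log^2(1/\epsilon_j)$ is as small as we wish. By Lemma~\ref{l:land}, there is a \emph{finite} set of indices $j$ such that every $m$ with $|m|\le2$ and small enough $|\nabla F(m)|$ either lies within $\zeta'$ of $\mathcal P_\beta$, or satisfies
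\begin{equation}\label{s:kick}
|F(m)-E_j|\le\epsilon_j,\qquad F(m')\le E_j-3\epsilon_j\quad\text{for some $m'$ with }|m'-m|\le r_j ,
\end{equation}
for one of these indices. Otherwise there would be a sequence with $|\nabla F|\to0$ that stays away from $\mathcal P_\beta$, and whose $l$th term violates Eq.~\eqref{s:kick} for all $j\le l$. This contradicts the lemma.

\emph{Step 5: one pulse.} Suppose that Eq.~\eqref{s:kick} holds for $m=m(s)$ at a relaxed instant. Let $h=\Xi m$ and $h'=\Xi m'$. We use a pulse of duration $t_j=\epsilon_j^3$. Put $H=\log(1/t_j)$, and let $\chi$ equal $1$ on $[1-H,H-1]$ and vanish outside $[-H,H]$. On the sites with $|h_i|,|h_i'|\le H$ we set
\[
u_i^-=\frac1{t_j}\log\frac{1-\tanh\beta h_i}{1-\tanh\beta h_i'}\quad\text{if }h_i'>h_i,\qquad
u_i^+=\frac1{t_j}\log\frac{1+\tanh\beta h_i}{1+\tanh\beta h_i'}\quad\text{if }h_i'<h_i .
\]
All other $u_i^\pm$ are zero. Then $t_ju_i^\pm\le2\beta|h_i'-h_i|$, and $w\ge e^{-CH^2}$ on $[-H,H]$. The cost of the pulse is therefore at most $Cr_j\log^2(1/\epsilon_j)$, with $C$ independent of $j$.

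If the free rates were absent and $\chi$ were equal to $1$, the pulse would carry $\tanh\beta h_i$ exactly to $\tanh\beta h_i'$ on these sites. The free rates cause an error $Ct_j$. By Eq.~\eqref{s:lln} with $f=1-\chi$, for every overlap vector of norm at most $4$, the fraction of sites with field above $H$ in modulus and the average of $1-\chi$ are both at most $Ce^{-cH^2}$, provided $\alpha$ is small. Since $t_ju_i^\pm\le4\beta H$, the profile at the end of the pulse satisfies
\[
\|s-\tanh\beta h'\|_1\le\varepsilon+Ct_j+CHe^{-cH^2}\le Ct_j ,
\]
provided $\varepsilon\le t_j$. By Eqs.~\eqref{s:dual} and \eqref{s:kick}, it follows that $\mathcal F(s)\le E_j-2\epsilon_j$.

\emph{Step 6: proof of (b).} We follow the free flow until a relaxed instant. If the trajectory is captured, we apply no further pulse. Otherwise we apply the pulse of Step 5 and repeat. Each pulse ends at a lower value of $\mathcal F$ than it started from. After a pulse with index $j$, every later relaxed instant thus has $F(m)<E_j-\epsilon_j$, and that index is never used again. The number of pulses, their size and the total time are bounded. The total cost is at most $C\sum_jr_j\log^2(1/\epsilon_j)$, which we make smaller than $\delta$.
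\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to prove Eq.~\eqref{eq:main} for small $\zeta$, and with $2\zeta$ in place of $\zeta$. We choose the constants in the following order.
\begin{enumerate}
\item Take $T_a,T_b$ from Lemma~\ref{l:flow}(a).
\item Take $c_1\le1/2$ from Lemma~\ref{l:track}, for the free flow on $[0,T_a+T_b+1]$ and accuracy $\zeta/4$.
\item Put $\delta=c_1/4$, and take $T,U$ from Lemma~\ref{l:flow}(b).
\item Take $\Theta$, $\epsilon$ and $\alpha$ so that these three statements apply, and so that Lemma~\ref{l:track} also applies to controls of size $U$ on $[0,T+T_a+T_b+1]$ with accuracy $\min(\delta,\zeta/4)$.
\item Decrease $\alpha$ if necessary, and take $\nu_0$ and $\Omega_0$ from Theorem~\ref{thm:dyn}.
\end{enumerate}

Let $(\sigma^n)$ be the process of Theorem~\ref{thm:dyn}. To apply Lemma~\ref{l:track}, we modify it from the first history that violates Eq.~\eqref{eq:laplace} onward, by letting it follow the classical chain with rates \eqref{eq:w}, with independent flips of probability $\Delta\,w(\sigma_ih_i)$ in each step. Such steps satisfy Eq.~\eqref{eq:laplace} with error $C\Delta^2N$, which is admissible if $\epsilon$ was chosen small enough. We use a number of steps that does not depend on $N$, so the modification changes all probabilities by $O(e^{-N})$.

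Round $T_b$ up to a multiple of $\Delta$. Let $G_n$ be the event that $m(\sigma^j)$ stays within $\zeta$ of a single point of $\mathcal P_\beta$ for all $j$ with $j\Delta\in[nT_b,nT_b+T_a]$.

Compare the process with the free flow started at $\sigma^0$. If $G_0$ and the event of Lemma~\ref{l:track} both hold, then the hypothesis of Lemma~\ref{l:flow}(a) is satisfied, and $G_1$ follows. Hence $\Prob(G_0\cap G_1^c)\le2e^{-c_1N}$. By stationarity,
\begin{equation}\label{s:balance}
\Prob(G_0^c\cap G_n)=\Prob(G_0\cap G_n^c)\le2n\,e^{-c_1N}.
\end{equation}

Now take $n=1+\lceil T/T_b\rceil$, and condition on the history up to time $T_b$, which determines $G_0$. Lemmas~\ref{l:flow}(b) and \ref{l:track} show that $G_n$ has conditional probability at least $e^{-2\delta N}$. Therefore
\[
\Prob(G_0^c\cap G_n)\ge e^{-c_1N/2}\,\Prob(G_0^c)-O(e^{-N}).
\]
Together with Eq.~\eqref{s:balance}, this gives $\Prob(G_0^c)\le e^{-c_1N/3}$ for large $N$.

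Finally, by Theorem~\ref{thm:dyn}(i), the measured overlap vector differs from $m(\sigma^0)$ by at most $4\sqrt\epsilon\le\zeta$, except with probability $e^{-N}$. This proves the theorem with $c=c_1/4$.
\end{proof}

\section{Regularity of random couplings}

It remains to check the examples of the main text. Let $\mathsf A$ be an $n\times b$ matrix with independent centered sub-Gaussian entries of unit variance. By Theorem 4.6.1 of Ref.~\cite{Vershynin}, with probability at least $1-2e^{-u}$,
\[
\|\mathsf A^T\mathsf A-n\|\le C\big(\sqrt{n(b+u)}+b+u\big).
\]
This gives $\|\Xi\|\le2\sqrt N$ for small $\alpha$. It shows that Gaussian pattern noise of width $s\le1$ changes $K$ by at most $Cs$ in norm. It also shows that $M-P\ge N$ spare modes with random signs contribute $\ell$ to $K$, up to an error $C\ell\sqrt{N/(M-P)}$.

For the last condition in Eq.~\eqref{eq:reg}, apply the estimate to the couplings of a set $B$ of $b$ spins, separately for the pattern modes and the random spare modes, with $u=3b\log(eN/b)$. Private spare modes contribute only to the diagonal. A union bound over all sets $B$ gives, with probability tending to one,
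\[
\|K_B^{\rm off}\|\le C\sqrt{(b/N)\log(eN/b)}\le C'(b/N)^{1/3}\qquad\text{for every }B .
\]

\end{document}
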